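# NECESSARY AND SUFFICIENT CONDITIONS FOR GLOBAL CONVERGENCE OF ANNEALING SEARCH WITH STOCHASTIC AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-based annealing random search with stochastic averaging (MARS-SA) maximizes a deterministic, nonnegative black-box function on a finite set, using a fixed sample size and a fixed exploration weight. It is known to converge to a unique maximizer when the gains are square summable but not summable and the cooling is slow relative to them. Among all gain sequences in (0,1) and all nonincreasing temperature sequences, we determine exactly those that give almost sure convergence on every such problem. The criterion does not depend on the sample size or the exploration weight, and it also governs concentration of the weighted sample on general solution spaces. For an individual problem, we characterize convergence in probability and locate the threshold for almost sure convergence. The earlier conditions confine the asymptotic error after $k$ iterations to $\exp(-o(\sqrt k))$, whereas suitably designed gains and temperatures attain any prescribed asymptotic rate.

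## 1 INTRODUCTION

When an objective function is available only through evaluations, a common approach is to keep a probability model over the solutions and move it toward those that perform well. Annealing adaptive search (Romeijn and Smith 1994) is an idealized method of this kind, whose models are Boltzmann distributions at falling temperatures. Model-based annealing random search (MARS; Hu and Hu 2011) makes it implementable by fitting a tractable model to each Boltzmann distribution, but needs growing samples to do so. Hu and Wang (2011) removed this need by averaging the fitting criterion across iterations. They showed that the resulting algorithm, MARS-SA, converges almost surely with a fixed sample size if its gains $\alpha_k\in(0,1)$ and temperatures $T_k>0$ satisfy

$$
\sum_k\alpha_k=\infty,\qquad \sum_k\alpha_k^2<\infty,\qquad T_k\downarrow0,\qquad \frac1{\alpha_k}\Big(\frac1{T_{k+1}}-\frac1{T_k}\Big)\to0. \tag{1}
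$$

Hu, Zhou, and Fan (2014) developed MARS-SA for more general domains and models. Zhang and Hu (2017, 2019) studied multi-time-scale relatives that use one candidate per iteration, including versions for noisy objectives. To our knowledge, all of these convergence results give sufficient conditions only. An exact cooling condition is known for simulated annealing (Hajek 1988), and Costa, Jones, and Kroese (2007) gave both necessary conditions and sufficient conditions for the cross-entropy method with a fixed sample size. Neither analysis covers the averaged importance weights of MARS-SA.

In this paper we replace (1) by a condition that is necessary and sufficient for convergence on every problem with a nonnegative objective and a unique maximizer (Theorem 6). The gains may be any sequence in $(0,1)$, and the temperatures any nonincreasing sequence. The same condition makes the weighted sample concentrate on nearly optimal solutions for any solution space and any model, provided a fixed exploration weight is kept. For a single discrete problem, we obtain an exact criterion for convergence in probability, and a threshold that decides almost sure convergence except possibly at the critical value (Theorem 5). The new condition admits, for example, constant gains together with $T_k=\exp(-k^\theta)$ for any $0<\theta<1$. By comparison, (1) forces $1/T_k=o(\sqrt k)$.

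Hu and Wang show that the model tracks the Boltzmann distributions. Tracking is more than convergence requires, and we instead count how many times the optimum must be missed before it loses its lead. This viewpoint is related to classical work on weighted averages (Hill 1951; Jamison, Orey, and Pruitt 1965) and on long runs in coin tossing (Erdős and Révész 1977). We also borrow two familiar devices: separating the largest coefficients of a weighted sum from the rest, as in Montgomery-Smith (1990), and the greedy selection used in Vitali's covering lemma.

Section 2 describes the algorithm. Section 3 proves the convergence criteria, Section 4 applies them to explicit schedules and derives rates, and Section 5 concludes.

## 2 MARS-SA AS A WEIGHTED SAMPLE

Let $\mathbb X=\prod_{i=1}^n\{a_i^1,\dots,a_i^m\}$ with $m\ge2$, and let $H:\mathbb X\to[0,\infty)$ be deterministic with a unique maximizer $x^*$. We call $(\mathbb X,H)$ a *problem* and write

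$$
H_1=H(x^*),\qquad H_2=\max_{x\ne x^*}H(x),\qquad \Delta=H_1-H_2,\qquad \Lambda_{i,j}=\{x:x_i=a_i^j\}.
$$

An $n$-by-$m$ stochastic matrix $q$ defines the product distribution $\phi(x,q)=\prod_{i,j}q(i,j)^{I\{x\in\Lambda_{i,j}\}}$. A *schedule* is a pair of deterministic sequences $\alpha_k\in(0,1)$ and $T_k\ge T_{k+1}>0$, $k\ge1$.

**MARS-SA (Hu and Wang 2011)**

**Step 0:** Choose a schedule, a sample size $N\ge1$, and an exploration weight $\beta\in(0,1)$. Put $\hat q_0(i,j)=1/m$, $S_0=0$, $\alpha_0=1$, and $k=0$.

**Step 1:** Draw $X_k^1,\dots,X_k^N$ independently from $p_k=(1-\beta)\phi(\cdot,\hat q_k)+\beta\phi(\cdot,\hat q_0)$.

**Step 2:** Put
$$
S_{k+1}(i,j)=(1-\alpha_k)S_k(i,j)+\frac{\alpha_k}N\sum_{\ell=1}^N\frac{e^{H(X_k^\ell)/T_{k+1}}}{p_k(X_k^\ell)}I\{X_k^\ell\in\Lambda_{i,j}\}.
$$

**Step 3:** Normalize the rows of $S_{k+1}$ to obtain $\hat q_{k+1}$, increase $k$ by one, and return to Step 1.

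We say that the algorithm *converges* if $\hat q_k(i,j)\to I\{x^*\in\Lambda_{i,j}\}$ for all $i,j$.

Let $\mathscr F_k$ be generated by the samples of iterations $0,\dots,k-1$. For $k\ge0$, put

$$
b_k=\frac1{T_{k+1}},\qquad \Pi_k=\prod_{r=1}^k\frac1{1-\alpha_r},\qquad w_k=\alpha_k\Pi_k,\qquad \xi_k(x)=\frac{\sum_\ell I\{X_k^\ell=x\}}{Np_k(x)}.
$$

Then $w_0=1$ and $\Pi_k=\sum_{r\le k}w_r$. With $L=m^n/\beta$,

$$
E[\xi_k(x)\mid\mathscr F_k]=1,\qquad \sum_x\xi_k(x)\le L,\qquad \xi_k(x)\ge 1/N\ \text{ if $x$ is drawn at iteration $k$}.
$$

Given the past, an iteration misses any specified point with probability at most $1-1/L$.

Multiplying Step 2 by $\Pi_k$ and summing gives $\hat q_{k+1}(i,j)=\pi_k(\Lambda_{i,j})$, where

$$
W_k(x)=\sum_{r=0}^kw_re^{b_rH(x)}\xi_r(x),\qquad \pi_k=W_k/W_k(\mathbb X). \tag{2}
$$

Define the error $\mathcal E_k=1-\pi_k(x^*)$. The largest entrywise error of $\hat q_{k+1}$ lies between $\mathcal E_k/n$ and $\mathcal E_k$. Hence convergence is equivalent to $\mathcal E_k\to0$.

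Representation (2) extends beyond finite sets. Let $(\mathbb X,\mu)$ be any probability space and let $H:\mathbb X\to[0,\infty)$ be measurable. In a *general scheme*, each of the $N$ candidates of iteration $k$ has, given the past, a density $f_k\ge\beta$ with respect to $\mu$ on $\mathbb X$. The density may depend on the past in any measurable way. Candidates may also fall outside $\mathbb X$, in which case they are ignored. We put

$$
W_k=\sum_{r=0}^k\frac{w_r}N\sum_{\ell:X_r^\ell\in\mathbb X}\frac{e^{b_rH(X_r^\ell)}}{f_r(X_r^\ell)}\,\delta_{X_r^\ell}
$$

and normalize to obtain $\pi_k$, which is almost surely defined for all large $k$. MARS-SA is the case of uniform $\mu$ and $f_k=m^np_k$.

## 3 EXACT CONDITIONS FOR GLOBAL CONVERGENCE

The criteria use a few deterministic quantities that depend only on the schedule. For a level $h\ge0$ and a set $D$ of indices, let

$$
G_k(h)=\sum_{r=0}^kw_re^{hb_r},\qquad G_k^D(h)=\sum_{r\le k,\ r\notin D}w_re^{hb_r},\qquad G_{-1}(h)=0.
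$$

Thus $G_k(H(x))=E[W_k(x)]$ in (2). For $0\le u<v$ and $C\ge1$, define the *margin*

$$
K_k(u,v;C)=\min\{|D|:\ D\subset\{0,\dots,k\},\ G_k^D(v)\le C\,G_k(u)\}.
$$

It is computed by deleting the largest terms of $G_k(v)$ until at most $CG_k(u)$ remains.

The set $\mathcal T(u)=\{t_0<t_1<\cdots\}$ of *doubling times* is given by $t_0=0$ and

$$
t_{j+1}=\min\{k:G_k(u)\ge2G_{t_j}(u)\}.
$$

It is finite exactly when $G_k(u)$ is bounded. For $z\in(0,1)$, put

$$
\Psi(u,v;C,z)=\sum_{k\in\mathcal T(u)}z^{K_k(u,v;C)}.
$$

The ratio $G_k(v)/G_k(u)$ is a running weighted average of the nondecreasing sequence $e^{(v-u)b_r}$, so it is nondecreasing. Consequently the doubling times of level $u$ also satisfy

$$
G_{t_{j+1}}(v)\ge2G_{t_j}(v)\qquad\text{for all }v\ge u. \tag{3}
$$

We will repeatedly use the elementary bound

$$
P(Z\ge\kappa/2)\ge\frac{\kappa}{2A}\qquad\text{if } 0\le Z\le A\text{ and }E[Z]\ge\kappa>0. \tag{4}
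$$

The first lemma says that when the margin is small, only the last few doubling periods matter.

**Lemma 1** *If $t_j\in\mathcal T(u)$ and $K=K_{t_j}(u,v;C)<j$, then $G_{t_{j-K-1}}(v)\le CG_{t_j}(u)$.*

*Proof.* Let $D$ attain the margin. One of the $K+1$ blocks $(t_{i-1},t_i]$, $j-K\le i\le j$, is disjoint from $D$. For this block, (3) gives
$$
CG_{t_j}(u)\ge G_{t_i}(v)-G_{t_{i-1}}(v)\ge G_{t_{i-1}}(v)\ge G_{t_{j-K-1}}(v).\qquad\square
$$

The next lemma shows that $C$ and $z$ are immaterial once all pairs of levels are considered.

**Lemma 2** *Suppose that $T_k\to0$ and that, for some $z\in(0,1)$, $\Psi(u,v;1,z)<\infty$ for all $0<u<v$. Then $\Psi(u,v;C,y)<\infty$ for all $0<u<v$, $C\ge1$, and $y\in(0,1)$.*

*Proof.* Fix $0<u<s<v$. We may assume $G_k(u)\to\infty$, since otherwise the series has finitely many terms.

(i) We first enlarge $C$. Choose $r_0$ with $Ce^{-(v-s)b_{r_0}}\le1/2$. For all large $k$, the inequality $G_k^D(v)\le CG_k(u)$ implies
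$$
G_k^D(s)\le G_{r_0}(s)+\tfrac12G_k(u)\le G_k(u).
$$
Hence $K_k(u,v;C)\ge K_k(u,s;1)$ eventually. So $\Psi(u,v;C,z)<\infty$ for all $0<u<v$ and all $C$.

(ii) We next show that $\Psi(u,v;1,y)<\infty$ for $y=z^{2/3}$. For $t_j\in\mathcal T(u)$, let $D$ attain $\kappa_j=K_{t_j}(u,v;1)$. Let $r_j\le t_j$ be the first index with $G_{r_j}(s)\ge G_{t_j}(u)$, and let $\sigma_j$ be the last element of $\mathcal T(s)$ not exceeding $r_j$. Then

$$
G_{r_j-1}(s)<G_{t_j}(u)<2G_{\sigma_j}(s). \tag{5}
$$

Deleting $D\cap[0,r_j]$ reduces $G_{\sigma_j}(v)$ to at most $G_{t_j}(u)<2G_{\sigma_j}(s)$. Deleting $\{r_j\}\cup(D\cap(r_j,t_j])$ reduces $G_{t_j}(s)$ to at most $G_{r_j-1}(s)+G^D_{t_j}(v)\le2G_{t_j}(u)$. Therefore

$$
K_{\sigma_j}(s,v;2)+K_{t_j}(u,s;2)\le\kappa_j+1. \tag{6}
$$

If $i<j$ and $\sigma_i=\sigma_j$, then $j-i\le\kappa_j+1$. Otherwise Lemma 1 and (3) would give
$$
G_{t_j}(u)\ge G_{t_{i+1}}(v)\ge2G_{t_i}(v)\ge2G_{\sigma_i}(s),
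$$
contrary to (5). Thus, for given $\sigma$ and $K$, at most $K+2$ indices $j$ have $\sigma_j=\sigma$ and $\kappa_j=K$.

By (6), each $j$ satisfies $\kappa_j\ge2K_{t_j}(u,s;2)-1$ or $\kappa_j\ge2K_{\sigma_j}(s,v;2)-1$. Since $y^2<z$, indices of the first kind contribute at most $y^{-1}\Psi(u,s;2,z)$ to $\sum_jy^{\kappa_j}$. Since $(K+2)y^K=O(z^{K/2})$, indices of the second kind contribute at most
$$
\sum_{\sigma\in\mathcal T(s)}\ \sum_{K\ge2K_\sigma(s,v;2)-1}(K+2)y^K\le c\,\Psi(s,v;2,z),
$$
where $c$ depends only on $z$. Both bounds are finite by (i).

The hypothesis therefore holds with $z^{2/3}$ in place of $z$. Iterating brings $z$ arbitrarily close to one, and (i) completes the proof. $\square$

The margin controls the lower tail of a randomly thinned version of $G_k(v)$.

**Lemma 3** *Let $0\le u<v$ and $0<\rho_0<z<1$. Let $I_r\in\{0,1\}$ be $\mathscr F_{r+1}$-measurable with $P(I_r=0\mid\mathscr F_r)\le\rho_0$, and put $Y_k=\sum_{r\le k}w_re^{vb_r}I_r$. There is $\eta=\eta(\rho_0,z)>0$ such that*

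$$
P\big(Y_k\le\eta CG_k(u)\big)\le z^{K_k(u,v;C)-1}\qquad(k\ge0,\ C\ge1). \tag{7}
$$

*If also $G_k(v)\to\infty$ and $\Psi(u,v;C,z)<\infty$ for all $C$, then $Y_k/G_k(u)\to\infty$ with probability one (w.p.1).*

*Proof.* Choose $\theta>0$ with $\rho_0+(1-\rho_0)e^{-\theta}=z$, and put $\eta=\theta^{-1}\ln(1/z)$. For constants $c_r\in[0,1]$, Jensen's inequality gives $E[e^{-\theta c_rI_r}\mid\mathscr F_r]\le z^{c_r}$. Hence

$$
E\Big[\exp\Big(-\theta\sum_{r\le k}c_rI_r\Big)\Big]\le z^{\sum_{r\le k}c_r}. \tag{8}
$$

Write $K=K_k(u,v;C)$ and $B=CG_k(u)$. We may assume $K\ge1$. Let $\tau$ be the $K$th largest term of $G_k(v)$, and take $c_r=\min\{1,w_re^{vb_r}/\tau\}$. After the $K-1$ largest terms are deleted, the remaining terms are each at most $\tau$ and sum to more than $B$. Thus $\sum_{r\le k}c_r\ge K-1+B/\tau$. Since $Y_k/\tau\ge\sum_{r\le k}c_rI_r$, Markov's inequality and (8) yield
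$$
P(Y_k\le\eta B)\le e^{\theta\eta B/\tau}z^{K-1+B/\tau}=z^{K-1}.
$$

For the last assertion, suppose first that $\mathcal T(u)$ is infinite. By (7) and the Borel–Cantelli lemma, w.p.1 we have $Y_{t_j}>\eta CG_{t_j}(u)$ for all large $j$. For $t_j\le k<t_{j+1}$ we have $Y_k\ge Y_{t_j}$ and $G_k(u)<2G_{t_j}(u)$. So $\liminf_kY_k/G_k(u)\ge\eta C/2$ for every integer $C\ge1$.

If $\mathcal T(u)$ is finite, then $G_k(u)$ is bounded. Take $c_r=\min\{1,w_re^{vb_r}\}$ in (8). These constants have infinite sum, so $E[e^{-\theta Y_k}]\to0$. Since $Y_k$ is nondecreasing, $Y_k\to\infty$ w.p.1. $\square$

For the converse bound, define

$$
\rho=\big[\beta(1-m^{-n})\big]^N.
$$

This is the probability that an iteration of MARS-SA misses $x^*$ when the model is concentrated at $x^*$. For any model, the probability of a miss is at least $\rho$.

**Lemma 4** *Let $-1\le s<k$ and $D\subset(s,k]$ satisfy $G_s(H_2)\le G_k(H_2)/2$ and $G_k^D(H_1)\le CG_k(H_2)$. Then MARS-SA satisfies*
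$$
P\Big(\mathcal E_k\ge\frac1{1+4LC}\ \Big|\ \mathscr F_{s+1}\Big)\ge\frac{\rho^{|D|}}{2L}.
$$

*Proof.* Fix the history through iteration $s$. Let $Q$ be the law of iterations $s+1,\dots,k$ obtained by conditioning the draw at each $r\in D$, given its past, to miss $x^*$. The update formulas are left unchanged. Every path has conditional $P$-probability at least $\rho^{|D|}$ times its $Q$-probability. Under $Q$, we always have $W_k(x^*)\le LCG_k(H_2)$.

Choose $x$ with $H(x)=H_2$. Its conditional sampling probability is at least as large under $Q$ as under $P$, so $E_Q[\xi_r(x)]\ge1$. The variable
$$
Z=\frac{\sum_{r=s+1}^kw_re^{H_2b_r}\xi_r(x)}{G_k(H_2)-G_s(H_2)}
$$
therefore lies in $[0,L]$ and has $Q$-mean at least one. By (4), $Q(Z\ge1/2)\ge1/(2L)$. On this event $W_k(x)\ge G_k(H_2)/4$, and so
$$
\mathcal E_k\ge\frac{W_k(x)}{W_k(x)+W_k(x^*)}\ge\frac1{1+4LC}.\qquad\square
$$

We now state the convergence theorems. The first concerns a single problem.

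**Theorem 5** *Fix a problem, a schedule, $N$, and $\beta$, and abbreviate $K_k(C)=K_k(H_2,H_1;C)$.*

*(a) MARS-SA converges in probability if and only if $K_k(C)\to\infty$ for every $C\ge1$.*

*(b) It converges w.p.1 if $G_k(H_1)\to\infty$ and there is $z\in(\rho,1)$ such that $\Psi(H_2,H_1;C,z)<\infty$ for every $C\ge1$.*

*(c) It converges with probability zero if $G_k(H_1)$ is bounded, or if for some $C\ge1$*
$$
\sum_{k\in\mathcal T(H_2)}\frac{\rho^{K_k(C)}}{K_k(C)+1}=\infty. \tag{9}
$$

Note that (9) holds whenever $\Psi(H_2,H_1;C,z)=\infty$ for some $z<\rho$. Suppose $G_k(H_1)\to\infty$, and let $z_c$ be the supremum of those $z$ for which $\Psi(H_2,H_1;C,z)$ is finite for all $C$, with $\sup\emptyset=0$. Then the probability of convergence is one for $\rho<z_c$ and zero for $\rho>z_c$.

The second theorem is our main result. Like the theorem of Hu and Wang, it concerns all problems at once, and it leaves no critical case.

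**Theorem 6** *For any schedule, the following are equivalent.*

*(a) The schedule satisfies*

$$
T_k\to0\quad\text{and}\quad\sum_k\alpha_ke^{h/T_{k+1}}=\infty\quad\text{for all }h>0, \tag{C1}
$$

$$
\sum_{k\in\mathcal T(u)}2^{-K_k(u,v;1)}<\infty\quad\text{for all }0<u<v. \tag{C2}
$$

*(b) In every general scheme, $\pi_k(H\le h)\to0$ w.p.1 for all $0\le h<\operatorname{ess\,sup}_\mu H$.*

*(c) MARS-SA converges w.p.1 for every problem, every $N\ge1$, and every $\beta\in(0,1)$.*

*(d) For at least one choice of $(n,m,N,\beta)$, MARS-SA converges with positive probability on every problem whose objective takes two values.*

We call such a schedule *admissible*. Condition (C1) says that the temperature vanishes and that every solution of positive value accumulates infinite expected weight. Condition (C2) says that the number of misses needed to erase a better solution's lead grows fast enough for this to happen only finitely often. The equivalence of (c) and (d) shows that no fixed increase in the sample size or the exploration weight can make an inadmissible schedule work on all problems.

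Part (b) applies to exponential-family models on continuous domains with a fixed exploration weight. For a family with sufficient statistic $\Gamma$, the fitted model is determined by $\int\Gamma\,d\pi_k$. Suppose that $\Gamma$ is bounded on $\mathbb X$, that a maximizer $x^*$ has $H(x^*)=\operatorname{ess\,sup}_\mu H>0$, and that $\Gamma(x)\to\Gamma(x^*)$ whenever $H(x)\to H(x^*)$. Then (b) gives $\int\Gamma\,d\pi_k\to\Gamma(x^*)$ w.p.1.

*Proof of Theorem 5:* Write $u=H_2$ and $v=H_1$. From (2),

$$
\mathcal E_k\le LG_k(u)/W_k(x^*). \tag{10}
$$

(a) Apply Lemma 3 with $I_r$ the indicator that iteration $r$ draws $x^*$, with $\rho_0=1-1/L$, and with any $z\in(\rho_0,1)$. Since $W_k(x^*)\ge Y_k/N$, (7) and (10) give
$$
P\big(\mathcal E_k\ge NL/(\eta C)\big)\le z^{K_k(C)-1}.
$$
As $C$ is arbitrary, this proves sufficiency. If $K_k(C)$ is bounded along a subsequence, Lemma 4 with $s=-1$ rules out convergence in probability.

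(b) Fix $\rho_0\in(\rho,z)$. Since $\phi(x^*,\hat q_r)\ge(1-\mathcal E_{r-1})^n$, there is $\varepsilon>0$ such that iteration $r$ misses $x^*$ with conditional probability at most $\rho_0$ whenever $\mathcal E_{r-1}\le\varepsilon$. Set $I_r=0$ if $r\ge1$, $\mathcal E_{r-1}\le\varepsilon$, and iteration $r$ misses $x^*$. Set $I_r=1$ otherwise. Lemma 3 gives $Y_k/G_k(u)\to\infty$ w.p.1.

Let $s<k$ be consecutive elements of the infinite set $\mathcal T(v)$. Applying (4) to $(W_k(x^*)-W_s(x^*))/(G_k(v)-G_s(v))$ gives
$$
P\big(W_k(x^*)\ge G_k(v)/4\mid\mathscr F_{s+1}\big)\ge1/(2L).
$$
By the conditional Borel–Cantelli lemma, these events occur infinitely often w.p.1. Since $Y_k\le G_k(v)$, almost every path has an index $k_0$ with
$$
W_{k_0}(x^*)\ge\frac{Y_{k_0}}{4N},\qquad Y_k\ge\frac{4NL}{\varepsilon}G_k(u)\quad\text{for all }k\ge k_0.
$$

Suppose that $W_k(x^*)\ge Y_k/(4N)$ for some $k\ge k_0$. Then $\mathcal E_k\le\varepsilon$ by (10), so $I_{k+1}=1$ only if iteration $k+1$ draws $x^*$. Thus $\xi_{k+1}(x^*)\ge I_{k+1}/N$, and the inequality holds at $k+1$ too. By induction it holds for all $k\ge k_0$, and (10) gives $\mathcal E_k\to0$.

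(c) If $G_k(v)$ is bounded, so is $W_k(x^*)$. Some other point is eventually drawn w.p.1, and its weight never decreases. Hence $\mathcal E_k\not\to0$.

Now assume (9). For $t_j\in\mathcal T(u)$, write $\kappa_j=K_{t_j}(C)$. The indices with $\kappa_j\ge j$ contribute a finite amount to (9), and we discard them. For each remaining $j$, put $s_j=t_{j-\kappa_j-1}$, and let $D_j$ be the intersection of $(s_j,t_j]$ with a set attaining the margin. Lemma 1 gives $G_{t_j}^{D_j}(v)\le2CG_{t_j}(u)$. By Lemma 4, the event $A_j=\{\mathcal E_{t_j}\ge1/(1+8LC)\}$ satisfies

$$
P(A_j\mid\mathscr F_{s_j+1})\ge\rho^{\kappa_j}/(2L). \tag{11}
$$

Given $j_0$ and $R>0$, take a finite set of remaining indices $j\ge j_0$ with $\sum\rho^{\kappa_j}/(\kappa_j+1)\ge R$. Attach to each the interval $J_j=[j-\kappa_j,j]$. Repeatedly select an index $j$ with the smallest $\kappa_j$, and remove all indices whose intervals meet $J_j$, including $j$ itself. For each $K\ge\kappa_j$, this removes at most $\kappa_j+K+1\le2(K+1)$ indices $i$ with $\kappa_i=K$. So each selection removes at most $2\rho^{\kappa_j}/(1-\rho)$ from the sum. The selected intervals are therefore disjoint and satisfy $\sum\rho^{\kappa_j}\ge(1-\rho)R/2$.

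If $i<j$ are both selected, then $t_i\le s_j$, so $A_i\in\mathscr F_{s_j+1}$. By (11) and successive conditioning, the probability that no selected event occurs is at most $\exp(-(1-\rho)R/(4L))$. Since $R$ and $j_0$ are arbitrary, $A_j$ occurs infinitely often w.p.1. $\square$

*Proof of Theorem 6:* First note that $G_k(h)\to\infty$ if and only if $\sum_k\alpha_ke^{hb_k}=\infty$. Both statements hold when $\sum_k\alpha_k=\infty$, and otherwise $\Pi_k$ is bounded.

(a)⇒(b). Choose $h<u<v$ with $\kappa=\mu(H\ge v)>0$. Let $\zeta_r=1/f_r(X_r^1)$ if $X_r^1\in\mathbb X$ and $H(X_r^1)\ge v$, and let $\zeta_r=0$ otherwise. Then $0\le\zeta_r\le1/\beta$ and $E[\zeta_r\mid\mathscr F_r]=\kappa$. By (4), $I_r=I\{\zeta_r\ge\kappa/2\}$ satisfies the assumption of Lemma 3 with $\rho_0=1-\beta\kappa/2$. Lemma 2 supplies the required summability for any $z\in(\rho_0,1)$, so $Y_k/G_k(u)\to\infty$ w.p.1. The conclusion follows from
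$$
W_k(H\le h)\le G_k(u)/\beta,\qquad W_k(\mathbb X)\ge\kappa Y_k/(2N).
$$

(b)⇒(c)⇒(d). For the first implication, take $\mu$ uniform and $h=H_2$. The second is immediate.

(d)⇒(a). Given $0<u<v$, let $H$ equal $v$ at one point and $u$ elsewhere. The value of $\rho$ does not depend on $u$ or $v$. Theorem 5(c) shows that $G_k(v)\to\infty$ for every $v>0$, and that $\Psi(u,v;C,\rho/2)<\infty$ for all $0<u<v$ and all $C$.

In particular, $\mathcal T(u)$ is infinite for every $u>0$. If $b_k$ were bounded, then $K_k(u,v;C)$ would vanish identically for large $C$, and the series would diverge. Hence $T_k\to0$, which completes (C1). Lemma 2 now gives (C2). $\square$

## 4 EXPLICIT SCHEDULES AND RATES

We begin with the exact error under the conditions of Hu and Wang. The argument also gives an independent proof that their schedules are admissible.

**Proposition 7** *Under (1), $\mathcal E_k\sim\nu e^{-\Delta/T_{k+1}}$ w.p.1, where $\nu$ is the number of points of value $H_2$. In particular, $\ln(1/\mathcal E_k)=o(\sqrt k)$.*

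*Proof.* Since $b_k-b_{k-1}=o(\alpha_k)$, for each $h\ge0$ we have
$$
\Pi_ke^{hb_k}-\Pi_{k-1}e^{hb_{k-1}}=\Pi_ke^{hb_k}\big[1-(1-\alpha_k)e^{-h(b_k-b_{k-1})}\big]\sim w_ke^{hb_k}.
$$
Summing gives $G_k(h)\sim\Pi_ke^{hb_k}\to\infty$, so $w_ke^{hb_k}/G_k(h)\sim\alpha_k$. For $h=H(x)$, the martingale
$$
\sum_{r\le k}\frac{w_re^{hb_r}}{G_r(h)}\big(\xi_r(x)-1\big)
$$
is thus bounded in $L^2$ and converges w.p.1. Kronecker's lemma yields $W_k(x)\sim\Pi_ke^{H(x)b_k}$, which proves the first claim. The second follows from $b_k=o(\sum_{r\le k}\alpha_r)$ and the Cauchy–Schwarz inequality. $\square$

For monotone gains there is a simple test that allows much faster cooling.

**Proposition 8** *A schedule is admissible if $\alpha_k$ is nonincreasing, $\sum_k\alpha_k=\infty$, $T_k\to0$, and*

$$
\alpha_kT_k\ln k\to0,\qquad\Big(\frac{T_k}{T_{k+1}}-1\Big)\ln k\to0. \tag{12}
$$

*If in addition $T_{k+1}\ln\alpha_k\to0$ and $H_2>0$, then $T_{k+1}\ln\mathcal E_k\to-\Delta$ w.p.1.*

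*Proof.* Condition (C1) is clear. Fix $0<u<v$, let $t_j\in\mathcal T(u)$ with $j$ large, and put $d=\lceil2\ln j\rceil$. Let $|D|\le d$. Map each $r\in(t_{j-1},t_j]$ to an index $r'\notin D$ as follows. If $r\notin D$, take $r'=r$. For the indices $r\in D$, choose distinct $r'\in[r-2d,r)\setminus D$ one at a time. This is possible because fewer than $2d$ indices are excluded at each choice. The resulting map is at most two-to-one.

Since $r\ge j$, we have $r'\ge j/2$ and $d\le3\ln r'$. By (12), uniformly in $r$ and $D$ as $j\to\infty$,
$$
b_r=(1+o(1))b_{r'},\qquad \ln\frac{w_r}{w_{r'}}\le\frac{2d\,\alpha_{r'}}{1-\alpha_1}=o(b_{r'}).
$$
Hence $w_re^{ub_r}\le\frac15w_{r'}e^{vb_{r'}}$ for large $j$, and
$$
G_{t_j}(u)\le2\sum_{t_{j-1}<r\le t_j}w_re^{ub_r}\le\tfrac45G^D_{t_j}(v).
$$
Thus $K_{t_j}(u,v;1)>2\ln j$ eventually. This proves (C2), since $2\ln2>1$.

For the rate, let $0<h<H(x)$. Lemmas 2 and 3, applied to the indicators that $x$ is drawn, show that w.p.1 we eventually have $G_k(h)\le W_k(x)\le LG_k(H(x))$. Also, $\alpha_k\Pi_ke^{hb_k}\le G_k(h)\le\Pi_ke^{hb_k}$ for all $h\ge0$. Letting $h\uparrow H(x)$ gives
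$$
\ln W_k(x)=\ln\Pi_k+(H(x)+o(1))b_k.
$$
Points with $H(x)=0$ have $W_k(x)\le L\Pi_k$. The claim follows from (2). $\square$

For example, take $\alpha_k=\frac12k^{-a}$ with $0\le a\le1$. Then $T_k=k^{-p}$ is admissible for every $p>0$, whereas (1) requires $a>1/2$ and $p<1-a$. The schedules $T_k=\exp(-k^\theta)$, $0<\theta<1$, are also admissible with these gains.

The next result gives two exact thresholds, including the critical values. Both thresholds can be made arbitrarily small by the choice of problem, so neither limit in (12) can be weakened to boundedness.

**Proposition 9** *In each of the following cases, MARS-SA converges w.p.1 if $0<c<c^*$ and with probability zero if $c\ge c^*$. It converges in probability for every $c>0$.*

*(a) $\alpha_k=\alpha\in(0,1)$ and $T_k=c/\ln(k+1)$, with*
$$
c^*=\frac{\Delta\ln(1/\rho)}{\ln(1/(1-\alpha))}.
$$

*(b) $H_2>0$, $\alpha_k=\frac12k^{-a}$ with $0\le a\le1$, and $T_{k+1}=\exp(-ck/\ln k)$ for $k\ge3$, with*
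$$
c^*=\ln(H_1/H_2)\ln(1/\rho).
$$

*Proof.* For $h\in\{H_1,H_2\}$, the ratio of successive terms $w_ke^{hb_k}$ is eventually bounded below by a constant greater than one. So $G_k(h)$ is within a constant factor of its last term, and $\mathcal T(H_2)$ has bounded gaps. Moreover, for $d=O(\ln k)$ and large $k$, the $d$ largest terms of $G_k(H_1)$ are the last $d$. Thus $K_k(C)\le d$ if and only if $G_{k-d}(H_1)\le CG_k(H_2)$.

For such $d$, in case (a),
$$
\ln G_{k-d}(H_1)-\ln\big(CG_k(H_2)\big)=\frac\Delta c\ln k-d\ln\frac1{1-\alpha}+O(1).
$$
In case (b), $\ln G_k(h)=hb_k+O(k)$, and so
$$
\ln\ln G_{k-d}(H_1)-\ln\ln\big(CG_k(H_2)\big)=\ln\frac{H_1}{H_2}-\frac{cd}{\ln k}+O\Big(\frac1{\ln k}\Big).
$$
In both cases, for each fixed $C$,
$$
K_k(C)=\frac{c^*\ln k}{c\ln(1/\rho)}+O(1).
$$

Theorem 5(a) therefore applies for every $c$. If $c<c^*$, Theorem 5(b) applies with $z$ slightly larger than $\rho$. If $c\ge c^*$, the terms in (9) are eventually at least a constant multiple of $1/(k\ln k)$, and Theorem 5(c) applies. $\square$

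The inequality in case (a) has the opposite direction to Hajek's condition for simulated annealing: here logarithmic cooling must be fast enough. Case (b) limits the speed of cooling with polynomial gains. Our last result shows that there is no limit on the asymptotic rate when the gains are designed together with the temperatures.

**Proposition 10** *For every positive sequence $\{\varepsilon_k\}$ there is an admissible schedule such that, for every problem, $N$, and $\beta$, w.p.1 we have $\mathcal E_k\le\varepsilon_k$ for all large $k$.*

*Proof.* Divide the iterations $k\ge1$ into consecutive stages, with stage $i$ of length $i^3$. Choose a nondecreasing sequence $B_i$ such that, for $i\ge2$,
$$
B_{i-1}\ge i\Big(i+\max_{k\text{ in stage }i}|\ln\varepsilon_k|\Big).
$$
During stage $i$, let $h_k$ run through $i,\ i-i^{-2},\dots,i^{-2}$, and put $b_k=B_i$ and $w_k=e^{-h_kB_i}$. Put $b_0=B_1$ and $w_0=1$. These weights correspond to the gains $\alpha_k=w_k/\sum_{r\le k}w_r\in(0,1)$.

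The series $\sum_ii^3(1-1/L)^i$ converges. So w.p.1, for all large $i$, every run of $i$ consecutive iterations in stage $i$ draws $x^*$. Let $k$ lie in stage $i$, with $i$ large. Then
$$
G_k(H_2)\le i^4e^{H_2B_{i-1}}+i^3e^{(H_2-h_k)B_i}. \tag{13}
$$
A draw of $x^*$ among the last $i-1$ iterations of the previous stage gives
$$
NW_k(x^*)\ge e^{(H_1-1/(i-1))B_{i-1}}\ge e^{(H_2+\Delta/2)B_{i-1}}.
$$

If $h_k\ge H_2$, the second term of (13) is at most the first. If $h_k<H_2$, at least $i$ iterations of stage $i$ have been completed, and a draw of $x^*$ among the latest $i$ also gives
$$
NW_k(x^*)\ge e^{(H_1-h_k-1/i)B_i}\ge e^{(H_2-h_k+\Delta/2)B_i}.
$$
In either case, (10) yields $\mathcal E_k\le2NLi^4e^{-\Delta B_{i-1}/2}$. This bound tends to zero and is eventually at most $\varepsilon_k$. The schedule is admissible by Theorem 6. $\square$

These rates describe how the model concentrates in the long run. They do not bound the time needed to sample $x^*$ for the first time, which for an unstructured objective can be exponential in $n$.

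## 5 CONCLUSIONS

For deterministic nonnegative objectives with a unique maximizer, a fixed exploration weight, and nonincreasing temperatures, conditions (C1) and (C2) describe exactly the schedules under which MARS-SA converges almost surely on every problem. Neither square-summable gains nor cooling that is slow relative to the gains is necessary, and schedules outside (1) can concentrate the model much faster. For a single problem and an arbitrary schedule, our tests do not always decide the critical case $\rho=z_c$. Noisy evaluations and vanishing exploration weights also lie outside the present analysis.
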